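\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spans}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ev}{ev}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\cL}{\mathsf{L}}
\newcommand{\cJ}{\mathsf{J}}

\title{Lanczos bidiagonalization or Jacobi--Davidson: asymptotic complexity bounds for several extreme singular triplets in a cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
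Suppose that the $m$ largest or smallest singular values of a matrix $A$ cluster at a positive target with gaps at least $\delta$, and that the others lie in a fixed interval away from the target. We ask how many products with $A$ and $A^T$ are needed, in exact arithmetic, to compute the first $\ell\ge2$ singular triplets with residual norms $\delta^p$. Here $\ell\le m$ and $p>1$ are fixed, $\delta\to0$, and the number of columns is at least $\log^4(1/\delta)$ but subpolynomial in $1/\delta$. In units of an explicit multiple of $\log(1/\delta)$, single-vector Lanczos bidiagonalization costs $p+m-1$, and a modification of the JDSVD-V method of Huang and Jia costs $\ell p+(m-\ell)/2$. It is proved that for $\ell=2$ the smaller of these numbers is the exact leading term of the worst-case complexity over all adaptive randomized algorithms. The optimal method thus changes at $p=m/2$. For every $\ell\ge2$, Lanczos bidiagonalization is proved optimal if $p\ge1+(m-\ell)/2$, and the JDSVD-V type method if $m\ge4\ell(2p-1)$. For $\ell\ge3$ and the parameters in between, the complexity is determined within a factor of two.
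\end{abstract}

\section{Introduction}\label{sec:1}

Consider a matrix $A\in\R^{M\times N}$, $M\ge N$, that can only be accessed through products $Av$ and $A^Tu$. Its singular triplets $(\sigma_i,u_i,v_i)$ are labeled by increasing distance of $\sigma_i$ from a target $\tau$. The first $m$ singular values form a cluster, and the first $\ell\le m$ triplets are wanted.

Two families of methods are in common use for this problem. The first is based on Lanczos bidiagonalization (LBD) \cite{GK}, where one Krylov subspace serves all the wanted triplets. The second consists of Jacobi--Davidson (JD) type methods \cite{Ho,WRS}, which improve one triplet at a time by solving correction equations. Huang and Jia \cite{HJ} propose the variant JDSVD-V, in which Ritz vectors of the whole cluster are projected out of each correction equation; see \cite{GS} for an earlier equation of this kind and \cite{Hu} for the Hermitian version. They show that the errors of these Ritz vectors affect the projected matrix only to second order, so that the cluster no longer slows down the inner iterations. In their experiments on the largest singular triplets, restarted LBD usually wins unless the singular values are clustered, and then the JD type methods win. Two questions arise. Where is the boundary between the two families? Can some third method combine the shared subspace of LBD with the cheap deflation of JDSVD-V, and beat both?

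To make the questions precise, fix numbers $0\le\alpha<\beta\le1$, a target $\tau\in(0,1)\setminus[\alpha,\beta]$, integers $2\le\ell\le m$, and an exponent $p>1$. Let $\mathcal A_\delta$ be the set of $M\times N$ matrices whose singular values all lie on the same side of $\tau$ as $[\alpha,\beta]$ and satisfy
\begin{equation}\label{class}
|\sigma_m-\tau|\le\frac1{\log(1/\delta)},\qquad
|\sigma_{j+1}-\sigma_j|\ge\delta\quad(j<m),\qquad
\sigma_i\in[\alpha,\beta]\quad(i>m).
\end{equation}
The wanted triplets are the largest ones if $\tau>\beta$ and the smallest ones if $\tau<\alpha$. The task is to find scalars $\theta_i$ and unit vectors $\tilde u_i,\tilde v_i$ with
\begin{equation}\label{task}
\left\|\begin{bmatrix}A\tilde v_i-\theta_i\tilde u_i\\ A^T\tilde u_i-\theta_i\tilde v_i\end{bmatrix}\right\|\le\varepsilon,
\qquad|\theta_i-\sigma_i|\le\varepsilon,\qquad i=1,\dots,\ell,\qquad\text{where }\varepsilon=\delta^p.
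\end{equation}
Let $\MV$ be the least $k$ for which some algorithm achieves \eqref{task} with probability at least $1/2$ for every $A\in\mathcal A_\delta$, using at most $k$ products with $A$ and $A^T$ in total. The algorithm may be adaptive and randomized. It knows all the parameters above and has unlimited memory and exact arithmetic. We let $\delta\to0$ with
\begin{equation}\label{dim}
N\ge\log^4(1/\delta),\qquad\log N=o(\log(1/\delta)).
\end{equation}
Define
\[
x_0=\frac{|2\tau^2-\alpha^2-\beta^2|}{\beta^2-\alpha^2}>1,\qquad
z_0=x_0+\sqrt{x_0^2-1},\qquad g=\tfrac12\log z_0,
\]
so that $g$ is the Chebyshev convergence rate per product, and put
\[
\cL=p+m-1,\qquad\cJ=\ell p+\frac{m-\ell}2 .
\]

\begin{theorem}\label{main}
Under \eqref{dim}, as $\delta\to0$,
\begin{equation}\label{bounds}
\min\Big\{\cL,\ 2p+\ell-2+\frac{m-\ell}2\Big\}-o(1)
\ \le\ \frac{g\cdot\MV}{\log(1/\delta)}\ \le\ \min\{\cL,\cJ\}+o(1).
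\end{equation}
Moreover,
\begin{equation}\label{exact}
\MV=\big(\min\{\cL,\cJ\}+o(1)\big)\frac{\log(1/\delta)}g
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $\ell=2$, with arbitrary $m\ge2$ and $p>1$;
\item[\rm(ii)] $p\ge1+(m-\ell)/2$, where the minimum is $\cL$;
\item[\rm(iii)] $m\ge4\ell(2p-1)$, where the minimum is $\cJ$.
\end{enumerate}
\end{theorem}

The value $\cL$ is attained by unrestarted single-vector LBD, and $\cJ$ by a JDSVD-V type method that stores $O(m)$ vectors. For two triplets the theorem answers both questions. The boundary is $\varepsilon=\delta^{m/2}$, and no third method improves the leading term. In case (ii), computing $\ell$ triplets is as expensive as computing all $m$. In case (iii), it is optimal to refine the wanted triplets separately. For $\ell\ge3$ outside these cases we do not know whether \eqref{exact} holds. There the two sides of \eqref{bounds} differ by less than a factor of two.

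Upper bounds of the type $\cL$ go back to the Kaniel--Paige--Saad theory \cite{Sa}. They are developed for random starting vectors and small blocks by Meyer, Musco and Musco \cite{MMM} and by Kressner and Shao \cite{KS}, who obtain the sharp gap exponent for block Krylov subspaces. For general algorithms, Simchowitz, El Alaoui and Recht \cite{SER} prove that an $r$-dimensional dominant eigenspace requires $\Omega(r\log N/\sqrt{\mathrm{gap}})$ products. Their bound does not involve the gaps inside the cluster and has no sharp constant. The lower bounds in \cite{BN,Ch} and the two-sided bound in \cite{DEM} simulate $k$ adaptive products by a block Krylov method with about $k$ starting vectors. Such a block resolves a cluster of fixed size at no extra depth, so this reduction cannot give the terms in Theorem~\ref{main} that involve $\ell$ and $m$. To our knowledge, no earlier lower bound identifies the optimal method for computing several triplets out of a larger cluster.

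Like \cite{SER}, we measure progress by a determinant. We also use the familiar facts that rotational invariance makes new directions random \cite{Ch} and that part of the matrix remains unobserved \cite{BHSW,SER}. A determinant that decreases slowly for \emph{every} choice of products leads only to the bound $p+\ell-1+(m-\ell)/2$, which is below $\min\{\cL,\cJ\}$ whenever $2\le\ell<m$. The main new step is Lemma~\ref{key}. It shows that, as long as the unwanted part of the cluster is resolved only roughly, one product cannot advance two wanted triplets. This is why the savings of LBD and JDSVD-V cannot be combined in cases (i)--(iii).

In section~\ref{sec:2} we describe the two methods and bound their costs. In section~\ref{sec:3} we study the subspaces generated by an arbitrary algorithm on a suitable random matrix. In section~\ref{sec:4} we prove the lower bounds. Section~\ref{sec:5} contains concluding remarks.

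We write $\|\cdot\|$ for the 2-norm, $\preceq$ for the Loewner order, and $e_j$ for the coordinate vectors. Put $U_m=[u_1,\dots,u_m]$ and $V_m=[v_1,\dots,v_m]$. For $S\succeq0$ let
\[
\|x\|_S=(x^TSx)^{1/2},\qquad|x|_S=\sum_j|x_j|\,S_{jj}^{1/2}\ \ge\|x\|_S .
\]
The letters $c,C$ denote positive constants independent of $\delta$, and $\delta$ is always taken sufficiently small.

\section{The LBD and JDSVD-V type methods}\label{sec:2}

Let $\chi$ be the affine map that takes $[\alpha^2,\beta^2]$ onto $[-1,1]$ and $\tau^2$ to $x_0$, and let $B=\chi(A^TA)$. Its largest eigenvalues $\mu_1>\dots>\mu_m$ equal $x_0-o(1)$ and have gaps at least $c\delta$. The others lie in $[-1,1]$.

It suffices to find, for $i\le\ell$, a Ritz pair $(\vartheta_i,x_i)$ of $B$ with $|\vartheta_i-\mu_i|=o(\delta)$ and residual $r_i=Bx_i-\vartheta_ix_i$ of norm $o(\varepsilon)$. Indeed, then $|\vartheta_i-\mu_i|\le\|r_i\|$, and $\tilde v_i=x_i$, $\theta_i=\|Ax_i\|$, $\tilde u_i=Ax_i/\theta_i$ satisfy \eqref{task} because $\tau>0$.

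We call $\log(1/\delta)/g$ products one \emph{unit}. A product with $B$ takes two products, and the Chebyshev polynomials satisfy $T_d(\mu_m)\ge\frac12(z_0-o(1))^d$. Hence damping the interval $[-1,1]$ by a factor $\delta^a$ costs $a+o(1)$ units.

\subsection{The cost of LBD}

We use the following standard estimate.

\begin{lemma}\label{RR}
Let $P$ be the orthogonal projector onto a subspace with $\|(I-P)V_m\|\le s=o(1)$. Then the $m$ largest Ritz values and their residuals satisfy $0\le\mu_j-\vartheta_j\le Cs^2$ and $\|r_j\|\le Cs$.
\end{lemma}

\begin{proof}
For a unit vector $x\in\range(V_m)$, both $(I-P)x$ and $(I-P)Bx$ have norm $O(s)$. So the Rayleigh quotients of $x$ and $Px$ differ by $O(s^2)$, and the first claim follows from the min--max theorem. Let $y=(I-V_mV_m^T)x_j$. Then $\|(I-P)y\|\le s$ and $\|r_j\|=\|(I-P)Bx_j\|\le Cs+\|y\|$. Since $Pr_j=0$,
\[
c\|y\|^2\le|y^T(B-\vartheta_jI)y|=|y^Tr_j|\le s\|r_j\| .
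\]
These inequalities give $\|y\|\le Cs$ and $\|r_j\|\le Cs$.
\end{proof}

\begin{theorem}\label{upL}
With a Gaussian starting vector, LBD achieves \eqref{task} on $\mathcal A_\delta$ with probability $1-o(1)$ in $\cL+o(1)$ units.
\end{theorem}

\begin{proof}
LBD with the standard extraction is the Rayleigh--Ritz method for $B$ on the Krylov subspace of the starting vector $\omega$. Let $l_1,\dots,l_m$ be the Lagrange polynomials for the nodes $\mu_1,\dots,\mu_m$. They are bounded by $C\delta^{1-m}$ on $[-1,1]$. With probability $1-o(1)$ we have $\|\omega\|\le N|v_j^T\omega|$ for all $j\le m$. The angle between $l_j(B)T_d(B)\omega$ and $v_j$ is then at most $CN\delta^{1-m}/T_d(\mu_m)$. By \eqref{dim}, this is $o(\varepsilon)$ after $p+m-1+o(1)$ units. Apply Lemma~\ref{RR}.
\end{proof}

\subsection{The cost of a JDSVD-V type method}

The next method uses the correction equation of \cite{HJ} in its cross-product form. It differs from the algorithms there in three respects. It starts from a Chebyshev filtered block as in \cite{Ru}, it uses Ritz values as shifts, and it ties the accuracy of the unwanted Ritz vectors to $\sqrt\delta$. Fix a small $\eta>0$.

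\begin{enumerate}
\item Take a Gaussian $\Omega\in\R^{N\times m}$ and set $\mathcal X=\range(T_d(B)\Omega)$. Here $d$ is the least degree for which \eqref{class} guarantees $N/T_d(\mu_m)\le s:=\delta^{1/2+\eta}$.
\item Repeat the following sweep $\lceil(p-1/2)/\eta\rceil$ times. Compute the Ritz pairs $(\vartheta_i,x_i)$ from $\mathcal X$, and let $P$ be the orthogonal projector onto $\mathcal X$. For $i=1,\dots,\ell$, solve
\begin{equation}\label{corr}
(I-P)(B-\vartheta_iI)(I-P)t_i=-r_i,\qquad t_i\perp\mathcal X,
\end{equation}
by MINRES with relative residual $\delta^\eta$. Replace $\mathcal X$ by $\spans\{x_1+t_1,\dots,x_\ell+t_\ell,x_{\ell+1},\dots,x_m\}$.
\item Return the first $\ell$ Ritz pairs from $\mathcal X$.
\end{enumerate}

\begin{theorem}\label{upJ}
This method achieves \eqref{task} on $\mathcal A_\delta$ with probability $1-o(1)$ in at most $\cJ+(m+\ell)\eta+o(1)$ units.
\end{theorem}

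\begin{proof}
Step 1 costs $m(1/2+\eta)+o(1)$ units and gives $\|(I-P)V_m\|\le s$ with probability $1-o(1)$. The number of sweeps is bounded, so the constants below may grow from one sweep to the next.

Suppose that $\|(I-P)V_m\|\le Cs$ before a sweep, and put $R=\max_{i\le\ell}\|r_i\|$. Lemma~\ref{RR} gives $R\le Cs$ and $\|PB(I-P)\|\le Cs$. The compression of $B$ to $\mathcal X^\perp$ has its spectrum in $[-1,1+Cs^2]$; this is the second order effect observed in \cite{HJ}. Hence each equation \eqref{corr} costs at most $\eta+o(1)$ units, and $\|t_i\|\le CR$. The new projector $P'$ satisfies $\|P'-P\|\le Cs$, so the hypothesis is preserved.

With the inner residual $f_i\perp\mathcal X$ we have
\[
(B-\vartheta_iI)(x_i+t_i)=f_i+PBt_i .
\]
This vector has norm at most $C(\delta^\eta+s)R$, and its image under $P'$ has norm at most $CsR$. Expand $x_i+t_i=\sum_ja_jx_j'$ in the new Ritz vectors. Since $s^2=o(\delta)$, we have $|\vartheta_j'-\vartheta_i|\ge c\delta$ for $j\ne i$. Thus $|a_j|\le CsR/\delta=o(1)$ for $j\ne i$, and $|a_i|\ge1/2$. From $\sum_ja_jr_j'=(I-P')(B-\vartheta_iI)(x_i+t_i)$ and $\|r'_j\|\le Cs$ we obtain
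\[
\|r_i'\|\le C(\delta^\eta+s+s^2/\delta)R\le C\delta^\eta R .
\]
After the last sweep, $R\le C\delta^{p+\eta}$. The sweeps cost at most $\ell(p-1/2+\eta)+o(1)$ units.
\end{proof}

Since $\eta$ is arbitrary, Theorems~\ref{upL} and~\ref{upJ} prove the upper bound in \eqref{bounds}.

\section{The subspaces generated by an arbitrary algorithm}\label{sec:3}

Fix an algorithm that achieves \eqref{task} on $\mathcal A_\delta$ with probability at least $1/2$ in $k$ products. For the lower bounds we may assume that $k\le\cL\log(1/\delta)/g$. Put
\[
n=\lceil(p+m)\log(1/\delta)/g\rceil>k+\ell .
\]
We write $X\lesssim Y$ if $X\le n^CY$, in the Loewner order for symmetric matrices, and $X\approx Y$ if $X\lesssim Y\lesssim X$. Note that $n^C=\delta^{-o(1)}$.

\subsection{A random matrix and a normal form of the algorithm}

Let $b=2n+m$ and $N_0=m+16n^2b$. By \eqref{dim}, $N_0\le N$. Divide $[\alpha^2,\beta^2]$ into $4n^2$ equal cells, and let $I_1,\dots,I_{4n^2}$ be the intervals of length $n^{-10}$ centered at their midpoints. Let $I_0\subset(0,1)$ be a fixed closed interval centered at $\tau^2$ and disjoint from $[\alpha^2,\beta^2]$.

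From now on $A=U\Sigma V^T$ is of order $N_0$, $H=AA^T$, and $\lambda_i=\sigma_i^2$. Consider the matrices for which $m$ of the $\lambda_i$ lie in $I_0$ and $4b$ lie in each other interval. On this set let $\nu$ be the measure with Lebesgue density proportional to
\begin{equation}\label{density}
\prod_i\sigma_i\Big/{\prod_{i<j}}'|\lambda_i-\lambda_j|,
\end{equation}
where the primed product runs over pairs in different intervals. Lebesgue measure is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{-1/2}\,d\lambda\,dU\,dV$; see \cite{ER}. So $\nu$ is a product measure: $U$ and $V$ are Haar distributed, and the $\lambda_i$ in each interval have a density proportional to their own Vandermonde determinant.

For $j\le m$ write
\[
\lambda_j=\tau^2\pm\delta\gamma_j,\qquad\gamma_1\le\dots\le\gamma_m,
\]
with the plus sign if $\tau<\alpha$ and the minus sign otherwise. Normalize $\nu$ so that its restriction $\mathbb P$ to $\{0\le\gamma_1,\ \gamma_m\le4m\}$ is a probability measure. The Vandermonde factor gives, for each constant $C$ and $0<\kappa<1$,
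\begin{equation}\label{repel}
\nu\{\max_j|\gamma_j|\le C\}=O(1),\qquad
\nu\{\max_j|\gamma_j|\le C,\ \min_j(\gamma_{j+1}-\gamma_j)\le C\kappa\}=O(\kappa^2).
\end{equation}

Call a matrix in the support of $\mathbb P$ \emph{admissible} if $\gamma_{j+1}-\gamma_j\ge2$ for $j<m$ and each $\lambda_i$, $i>m$, is at distance at least $n^{-16}$ from the ends of its interval. The first condition has a fixed positive probability. By scaling, the second has probability $(1-2n^{-6})^{O(n^4)}=1-o(1)$. We say that a statement holds \emph{typically} if the probability that $A$ is admissible and the statement fails is $o(1)$.

If $A$ is admissible, then $\diag\{A,\beta I\}$, padded with zero rows, belongs to $\mathcal A_\delta$. Run the algorithm on this matrix, truncate its left output vectors to the first $N_0$ entries, and normalize them. By fixing the random seed suitably, we obtain a deterministic algorithm for $A$ with the following property. With probability at least $c$, the matrix $A$ is admissible and
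\begin{equation}\label{success}
\|(H-\lambda_iI)\tilde u_i\|\le C\varepsilon,\qquad i=1,\dots,\ell .
\end{equation}
The list of the products formed so far is called the \emph{transcript}.

We may assume that each vector multiplied by $A^T$, and each output $\tilde u_i$, is a combination of $e_1,\dots,e_n$ and the earlier products $Av$. To see this, let $\mathcal Y$ be the span of all the earlier left vectors, so that $\dim\mathcal Y<n$. Given the transcript, the law of $A$ is invariant under $A\mapsto O^TA$ for every orthogonal $O$ that fixes $\mathcal Y$ pointwise. Choose such an $O$ that maps the new vector into $\mathcal Y+\spans\{e_1,\dots,e_n\}$, and continue the algorithm on $O^TA$. The success probability is unchanged, and the claim follows by induction. In the same way, each vector multiplied by $A$ may be taken to be a combination of $e_1,\dots,e_n$ and the earlier products $A^Tu$.

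Let $\GG=\spans\{e_i,Ae_i:i\le n\}$. Free of charge, we add to the transcript the products $Ae_i$, the products $A^Tu$ and $Hu$ for $u$ in a basis of $\GG$, and $Hu$ after each product $A^Tu$. Put $\QQ_0=\GG$. Whenever the algorithm multiplies $A^T$ by a vector $u\notin\QQ_t$, we count one \emph{step} and set $\QQ_{t+1}=\QQ_t+\spans\{u\}$. The left searching subspace is
\[
\UU_t=\QQ_t+H\QQ_t .
\]
All the products $Av$ formed before step $t+1$ lie in $\UU_t$, and hence so does the vector $u$ of that step. The number of steps is at most the number of charged products with $A^T$. It is also at most the number of charged products with $A$, because these span $\QQ_t$ together with $\GG$, or a larger subspace. After adding idle steps we may therefore assume that there are $T=\lfloor k/2\rfloor$ steps, and
\begin{equation}\label{T}
\tilde u_1,\dots,\tilde u_\ell\in\UU_T,\qquad z_0^T\le e^{gk}.
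\end{equation}

We also need an \emph{enlarged} algorithm. It draws an independent Gaussian $G\in\R^{N_0\times m}$, forms $HG,\dots,H^dG$ with $d=\lceil\log(1/\delta)/(4g)\rceil$, and then runs the algorithm above. Its searching subspaces are
\[
\widehat\UU_t=\UU_t+\range[G,HG,\dots,H^dG].
\]
For fixed $G$ it is deterministic, and the next lemma applies to it with $\widehat\UU_t$ in place of $\UU_t$.

\begin{lemma}\label{flow}
Let $E$ be a symmetric matrix determined by the transcript after step $t$, with $\|E\|\le1$ and $E\,\UU_t=\{0\}$. Then $A_h=e^{hE}A$ has the same transcript as $A$ up to step $t$, for every real $h$. If $|h|\le n^{-20}$, then every measurable set $\mathcal B$ satisfies
\[
\nu\{A\text{ admissible}:A_h\in\mathcal B\}\le4\nu(\mathcal B).
\]
\end{lemma}

\begin{proof}
The matrix $e^{hE}$ fixes all the products $Av$ and all the vectors multiplied by $A^T$. This proves the first claim.

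The matrices with a given transcript form an affine slice. It is parametrized by the block of $A$ between the orthogonal complements of the left and right vectors multiplied so far. In orthonormal bases determined by the earlier products, each new product reveals one row or column of this block. By induction and Fubini's theorem, Lebesgue measure is an integral of Lebesgue measures on the slices. On a slice, $A\mapsto A_h$ multiplies the block by $e^{hE}$, so its Jacobian is $e^{O(hN_0^2)}=1+o(1)$.

Finally, each $\lambda_i$ changes by a factor $e^{O(h)}$. For admissible $A$ it stays in its interval. The intervals are at least $cn^{-2}$ apart, so \eqref{density} changes by a factor $e^{O(hN_0^2n^2)}=1+o(1)$.
\end{proof}

\subsection{A matrix recursion for the errors}

Let $Y_t$ and $\widehat Y_t$ be orthonormal basis matrices of $\UU_t^\perp$ and $\widehat\UU_t^\perp$, determined by the respective transcripts. For $x\in\R^m$, the distance from $U_mx$ to $\UU_t$ is $\|Y_t^TU_mx\|$. Define $z_j>1$ by $\chi(\lambda_j)=(z_j+1/z_j)/2$, and let
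\[
Z=\diag\{z_1,\dots,z_m\}=z_0I+O(\delta),\qquad
\widehat S_t=U_m^T\widehat Y_t\widehat Y_t^TU_m .
\]
The next lemma reduces any algorithm to a recursion for $m\times m$ matrices. It has the displacement structure known from Pick matrices and the Schur algorithm \cite{KaS}.

\begin{lemma}\label{rec}
Typically there are positive definite matrices $S_0,\dots,S_T$ such that $S_0\approx I$,
\begin{equation}\label{stein}
Z^{-1}S_tZ^{-1}\preceq S_{t+1}\preceq S_t,\qquad\operatorname{rank}(S_t-S_{t+1})\le1,
\end{equation}
and
\begin{equation}\label{compare}
U_m^TY_tY_t^TU_m\approx S_t,\qquad\widehat S_t^{-1}\approx S_t^{-1}+\delta^{-1}I .
\end{equation}
\end{lemma}

\begin{proof}
Work in the basis of the left singular vectors. Since $U$ and $V$ are independent and Haar distributed, we can write $\GG=\range[G_1,\Sigma G_2]$, where $G_1,G_2\in\R^{N_0\times n}$ are Gaussian and $G_1,G_2,G,\Sigma$ are independent. Let $\Omega=[G_1,\Sigma G_2,G]$, with rows $\omega_i^T$, and let $X=\chi(H)$. For a vector polynomial $f(z)=\sum_if_iz^i$ with $f_i\in\R^b$, put
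\[
\|f\|^2=\sum_i\|f_i\|^2,\qquad\Phi f=\sum_i\mathsf U_i(X)\Omega f_i,
\]
where the $\mathsf U_i$ are the Chebyshev polynomials of the second kind. Let $\Pi$ be the projector onto the coordinates $i>m$.

We first show that typically
\begin{equation}\label{sample}
\|\Pi\Phi f\|\approx\|f\|\qquad\text{whenever }\deg f\le n .
\end{equation}
The $i$th entry of $\Phi f$ is $\omega_i^TF(\chi(\lambda_i))$, where $F=\sum_i\mathsf U_if_i$. The maximum $\|F\|_\infty$ of $\|F\|$ on $[-1,1]$ lies between $\|f\|$ and $(n+1)^2\|f\|$. The $4b\times b$ block of $[G_1,G_2,G]$ that belongs to an interval $I_r$, $r\ge1$, has its singular values in $[\sqrt b/2,4\sqrt b]$ with probability at least $1-2e^{-b/8}$ \cite[Theorem II.13]{DS}. Assume this for all $r$. The upper bound in \eqref{sample} follows. By Markov's inequality for polynomials, $\|F\|\ge\frac34\|F\|_\infty$ at the image of some midpoint, and there $\sigma\ge c/n$. On the corresponding $I_r$, the quantities $F/\|F\|_\infty$ and $\sigma$ vary by $O(n^{-8})$. So the $4b$ entries that belong to $I_r$ have norm at least $(c\sqrt b/n-Cbn^{-8})\|F\|_\infty$. This proves \eqref{sample}.

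Let $f^-=(f-f(0))/z$. The Chebyshev recurrence reads $2X\Phi f=\Phi(zf+f^-)$. Let $\PP_0$ be the space of constants supported on the first $2n$ coordinates. By induction,
\[
\QQ_t=\Phi\PP_t,\qquad\UU_t=\Phi\PP_t^+,\qquad\text{where }\PP_t^+=\PP_t+z\PP_t,
\]
for a space $\PP_t$ that is closed under $f\mapsto f^-$. Indeed, $\PP_{t+1}$ arises by adjoining one $f\in\PP_t^+$, and then $f^-\in\PP_t$. All degrees are at most $T+1\le n$.

Let $\mathcal R_t$ be the orthogonal sum of $\PP_t^+$ and the space of square summable series $\sum_{i<0}f_iz^i$ with $f_i\in\PP_0$. Since $\PP_t^+=\PP_0+z\PP_t$ and $\PP_{t+1}\subset\PP_t^+$, we have
\begin{equation}\label{incl}
\mathcal R_t\subset\mathcal R_{t+1}\subset z\mathcal R_t,\qquad\dim(\mathcal R_{t+1}/\mathcal R_t)\le1 .
\end{equation}
Define $\ev f\in\R^m$ by $(\ev f)_j=(1-z_j^{-2})^{-1}\omega_j^Tf(z_j)$. For a space $\mathcal R$ let $K(\mathcal R)=\sum_f(\ev f)(\ev f)^T$, summed over an orthonormal basis of $\mathcal R$. Multiplication by $z$ is an isometry, and $\ev(zf)=Z\ev f$, so $K(z\mathcal R)=ZK(\mathcal R)Z$. Typically the negative powers contribute a matrix $\approx I$ to $K(\mathcal R_t)$, and $K(\mathcal R_0)\approx I$. Set $S_t=K(\mathcal R_t)^{-1}$. Then \eqref{stein} follows from \eqref{incl}.

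It remains to prove \eqref{compare}. If $Q$ is an orthonormal basis matrix of $\UU_t$ and $W=U_m^TQ$, then $(I-WW^T)^{-1}=I+W(I-W^TW)^{-1}W^T$. This means that
\[
x^T(U_m^TY_tY_t^TU_m)^{-1}x=\|x\|^2+\max_{f\in\PP_t^+}\frac{(x^TU_m^T\Phi f)^2}{\|\Pi\Phi f\|^2}.
\]
From $\mathsf U_i(\chi(\lambda_j))=(z_j^{i+1}-z_j^{-i-1})/(z_j-z_j^{-1})$ we get $\|U_m^T\Phi f-\ev f\|\lesssim\|f\|$. By \eqref{sample}, the inverse on the left is therefore $\approx I+K(\PP_t^+)\approx S_t^{-1}$. For $\widehat\UU_t$, one adjoins to $\PP_t^+$ all the polynomials of degree at most $d$ supported on the last $m$ coordinates. They are orthogonal to $\PP_t^+$, and they typically add to $K$ a matrix $\approx z_0^{2d}I\approx\delta^{-1}I$.
\end{proof}

In particular, typically
\begin{equation}\label{hat}
\widehat S_t\lesssim\delta I,\qquad\widehat S_t\lesssim S_t\lesssim(1+\|S_t\|/\delta)\,\widehat S_t .
\end{equation}

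\subsection{Simultaneous convergence of the cluster}

The recursion \eqref{stein} would also hold if the algorithm knew $A$ when choosing its vectors from $\UU_t$. The next two lemmas use the fact that it does not. The first says that $u_1$ cannot converge ahead of the rest of the cluster until the latter has accuracy about $\sqrt\delta$.

\begin{lemma}\label{together}
Typically $\|S_t\|\lesssim\delta+(S_t)_{11}$ for all $t\le T$.
\end{lemma}

\begin{proof}
Fix $t$ and a column index of $Y_t$. Let $y$ be that column, and put $\zeta_i=\sigma_iu_i^Ty$. Let $\kappa=n^{-6}$, and let $\rho\in[n^{21}\delta,1]$ be a power of two. Denote by $\mathcal E$ the set of admissible $A$ with
\[
\rho\le\sum_{j\le m}\zeta_j^2\le2\rho,\qquad\zeta_1^2\le\kappa^2\rho .
\]
There are $O(n^5)$ such sets. By \eqref{compare}, it suffices to prove that $\nu(\mathcal E)=O(\kappa)$.

Take $E=yy^T$ in Lemma~\ref{flow}. Then
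\[
V^TA_h^TA_hV=\Sigma^2+a\zeta\zeta^T,\qquad a=e^{2h}-1 .
\]
We treat the case $\lambda_1<\dots<\lambda_m$; in the other case change the signs of the eigenvalues and of $a$. Put $F(\mu)=\sum_{i\ne1}\zeta_i^2/(\lambda_i-\mu)$. For $A\in\mathcal E$ and $|\mu-\lambda_1|\le\delta$, the terms with $i>m$ contribute $O(1)$ to $F$ and $F'$, and the other terms are nonnegative. Hence
\[
c\rho/\delta\le F(\mu)\le C\rho/\delta,\qquad c\rho/\delta^2\le F'(\mu)\le C\rho/\delta^2 .
\]
Choose $a=-1/F(\mu_0)$ with $|\mu_0-\lambda_1|\le\kappa\delta$. The corresponding values of $h$ fill an interval of length at least $c\kappa\delta/\rho$, and they satisfy $|h|\le C\delta/\rho\le n^{-20}$. The secular equation becomes
\[
F(\mu)-F(\mu_0)+\frac{\zeta_1^2}{\lambda_1-\mu}=0 .
\]
For a large constant $C$, its left-hand side has the sign $\pm$ at $\mu=\lambda_1\pm C\kappa\delta$, and it tends to $\mp\infty$ as $\mu\to\lambda_1\pm0$. So $A_h^TA_h$ has two eigenvalues within $C\kappa\delta$ of $\lambda_1$. If $\zeta_1=0$, they are $\lambda_1$ and $\mu_0$. By interlacing, the other clustered eigenvalues stay within $C\delta$ of $\tau^2$.

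Thus $A_h$ lies in the second set in \eqref{repel}. Integrating the inequality of Lemma~\ref{flow} over $|h|\le C\delta/\rho$ gives $\nu(\mathcal E)\,c\kappa\delta/\rho\le C\kappa^2\delta/\rho$.
\end{proof}

\subsection{Sensitivity of the errors to the unobserved block}

The minors of $\widehat Y_t^TU_m$ depend analytically on the unobserved block of $A$. Such a function is rarely much smaller than its derivative. We express this fact through the matrices $M_y\in\R^{m\times m}$, $y\in\R^m$, defined by
\begin{equation}\label{My}
(M_yx)_j=\sum_{i\le m,\ i\ne j}k_{ij}\,y_i(y_ix_j-y_jx_i),\qquad k_{ij}=\frac{\lambda_i+\lambda_j}{\lambda_j-\lambda_i}.
\end{equation}

\begin{lemma}\label{generic}
Typically the following holds for all $t\le T$, with $\widehat S=\widehat S_t$. If $D$ is diagonal with $\varepsilon I\preceq D\preceq I$, and if $y^T\widehat S^{-1}y\lesssim1$, then
\[
\|M_yx\|_{\widehat S}\lesssim(1+\|D^{-1}y\|)\,\|x\|_{\widehat S+D^2}+\delta\,|x|_{\widehat S}\qquad\text{for all }x\in\R^m .
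\]
\end{lemma}

\begin{proof}
Fix $G$ and $t$, and write $Y=\widehat Y_t$. By \eqref{hat}, we may restrict attention to the admissible $A$ with $\|Y^TU_m\|\lesssim\sqrt\delta$.

\emph{Analytic singular vectors.} Fix two indices $i,i'$ and let $E=\frac12Y(e_ie_{i'}^T+e_{i'}e_i^T)Y^T$. For complex $h$ with $|h|\le1$, put $H(h)=e^{hE}He^{hE}$. The matrix $F=e^{hE}U_m-U_m$ satisfies $\|F\|\lesssim|h|\sqrt\delta$ and $\|U_m^TF\|\lesssim|h|\delta$. Partition $H(h)-H$ according to $\range(U_m)$ and its complement. Its leading, off-diagonal and trailing blocks then have norms $\lesssim|h|\delta$, $|h|\sqrt\delta$ and $|h|$, respectively. On each circle $|\mu-\lambda_j|=\delta$, $j\le m$, it follows that
\[
\|(H-\mu I)^{-1/2}(H(h)-H)(H-\mu I)^{-1/2}\|\lesssim|h| .
\]
Choose $h_0=n^{-C}\le n^{-20}$ with $C$ large. By the Neumann series, the spectral projector $P_j(h)$ for this circle is analytic on $|h|\le h_0$ and differs from $u_ju_j^T$ by $o(1)$. So
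\[
u_j(h)=P_j(h)u_j/(u_j^TP_j(h)u_j)^{1/2}
\]
is analytic there and has norm at most $2$. For real $h$ it is a unit left singular vector of $A_h$.

\emph{Logarithmic derivatives.} Let $f(h)$ be a fixed minor, of any order, of $Y^TU_m(h)$. Then $|f|\le2^m$ on the disc. Let $\kappa$ be a negative power of $n$, and let $\pi$ be the Taylor polynomial of $f$ of degree $d_0=\lceil(pm+1)\log_2(1/\delta)\rceil$. On $|h|\le h_0/2$ we have $|f-\pi|+|f'-\pi'|\lesssim\delta^{pm+1}$. At distance at least $\kappa h_0/d_0$ from the zeros of $\pi$ we have $|\pi'|\le d_0^2|\pi|/(\kappa h_0)$. Therefore
\begin{equation}\label{logder}
|f'(h)|\le\frac{d_0^2}{\kappa h_0}|f(h)|+\varepsilon^m
\end{equation}
for all real $|h|\le h_0/2$ outside a set of length $2\kappa h_0$.

Let $\mathcal E$ be the set of the matrices $A$ under consideration for which \eqref{logder} fails at $h=0$. Let $\mathcal E_h$ be its image under $A\mapsto A_h$. By Lemma~\ref{flow}, $\nu(\mathcal E)\le4\nu(\mathcal E_h)$ for $|h|\le h_0/4$. These images lie in the first set in \eqref{repel}. Now $Y$ and $E$ are constant along each orbit $h\mapsto A_h$. Applying \eqref{logder} from a point of $\mathcal E$ on the orbit, we see that a given matrix lies in $\mathcal E_h$ only for a set of $h\in[-h_0/4,h_0/4]$ of length at most $2\kappa h_0$. Integration over $h$ gives $\nu(\mathcal E)=O(\kappa)$.

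There are $n^{O(1)}$ choices of $t$, $i$, $i'$ and $f$. For $\kappa$ a sufficiently small power of $n$, we thus typically have
\begin{equation}\label{minors}
|f'(0)|\lesssim|f(0)|+\varepsilon^m
\end{equation}
for all of them. Since $f'(0)$ is linear in $E$, \eqref{minors} then holds for every symmetric $E$ with $E\,\widehat\UU_t=\{0\}$ and $\|E\|\lesssim1$, even if $E$ depends on $A$.

\emph{From minors to vectors.} Let
\[
R(h)=\begin{bmatrix}Y^TU_m(h)\\D\end{bmatrix},\qquad R(0)^TR(0)=\widehat S+D^2,
\]
and let $\wedge R$ be the exterior product of the columns of $R$. Each of its coordinates is zero or, up to sign, a minor of $Y^TU_m(h)$ times a product of diagonal entries of $D$. Also $\|\wedge R(0)\|\ge\det D\ge\varepsilon^m$. Hence \eqref{minors} gives $\|(\wedge R)'\|\lesssim\|\wedge R\|$ at $h=0$.

Let $P^\perp$ be the orthogonal projector onto $\range(R(0))^\perp$. The matrix $R(0)(\widehat S+D^2)^{-1/2}$ has orthonormal columns, and the product rule shows that
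\[
\|P^\perp R'(0)(\widehat S+D^2)^{-1/2}\|\le\|(\wedge R)'(0)\|/\|\wedge R(0)\|\lesssim1 .
\]
Choose $a$ with $U_m^TYa=y$ and $\|a\|^2=y^T\widehat S^{-1}y\lesssim1$. The vector $(a,-D^{-1}y)$ is orthogonal to $\range(R(0))$. Therefore
\begin{equation}\label{test}
|a^TY^TU_m'(0)x|\lesssim(1+\|D^{-1}y\|)\|x\|_{\widehat S+D^2}.
\end{equation}

Take $E=Y(a\hat a^T+\hat aa^T)Y^T$ with a unit vector $\hat a$. Since $H'(0)=EH+HE$, first order perturbation theory gives
\[
u_j'(0)=\sum_{i\ne j}k_{ij}(u_i^TEu_j)u_i .
\]
With $\hat y=U_m^TY\hat a$, the terms $i\le m$ contribute to $a^TY^TU_m'(0)x$ the sum
\[
\sum_{i,j\le m,\ i\ne j}k_{ij}y_i(y_i\hat y_j+\hat y_iy_j)x_j=\hat y^TM_yx .
\]
Its maximum over $\hat a$ is $\|M_yx\|_{\widehat S}$. The terms $i>m$ contribute $\sum_jx_ja^TY^TK_jEu_j$, where $K_j=\sum_{i>m}k_{ij}u_iu_i^T$. Here $\|K_1\|\le C$, $\|K_j-K_1\|\le C\delta$, and $\|Eu\|\lesssim\|Y^Tu\|$ for all $u$. So this contribution is $\lesssim\|x\|_{\widehat S}+\delta|x|_{\widehat S}$, and the lemma follows from \eqref{test}.
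\end{proof}

\section{Optimality of the two methods}\label{sec:4}

The event \eqref{success} has probability at least $c$. We can therefore fix an admissible $A$ for which \eqref{success} and the conclusions of Lemmas~\ref{rec}--\ref{generic} all hold. The rest of the proof is deterministic. Put
\[
q=m-\ell,\qquad\xi=\varepsilon/\delta=\delta^{p-1},
\]
and let $s_1^2\ge\dots\ge s_m^2$ be the eigenvalues of $S_T$.

By \eqref{success}, the vectors $c_i=U_m^T\tilde u_i$ satisfy $\|\tilde u_i-U_mc_i\|\le C\varepsilon$. Using \eqref{T} and \eqref{compare}, and choosing signs suitably, we get
\begin{equation}\label{ci}
c_i=e_i+O(\xi),\qquad\|c_i\|_{S_T}\lesssim\varepsilon,\qquad i=1,\dots,\ell .
\end{equation}
Thus $(S_T)_{11}\lesssim\varepsilon^2+\xi^2s_1^2$, and Lemma~\ref{together} yields
\begin{equation}\label{s1}
s_1\lesssim\sqrt\delta .
\end{equation}

\begin{remark}
Huang and Jia \cite{HJ} observe numerically that the subspaces of JDSVD approximate the singular vectors of the entire cluster. For our random matrices, \eqref{s1} shows that this is forced. The final subspace $\UU_T$ of every successful algorithm typically contains all of $u_1,\dots,u_m$ with error $\delta^{1/2-o(1)}$.
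\end{remark}

\subsection{Determinant estimates}

For a positive diagonal matrix $D$, define $\vol_t(D)=\det(S_t+D^2)^{1/2}$. Note that $\vol_0(D)\gtrsim1$.

\begin{lemma}\label{rate}
Let $z_*=z_0+O(\delta)$, and suppose that
\begin{equation}\label{small}
\|(Z-z_*I)x\|_{S_t+D^2}\le n^{-1}\|x\|_{S_t+D^2}
\end{equation}
for all $x$ and all $t'\le t<t''$. Then $\vol_{t''}(D)\ge c\,z_0^{-(t''-t')}\vol_{t'}(D)$.
\end{lemma}

\begin{proof}
Put $P_t=S_t+D^2$. By \eqref{stein} and $Z\succeq I$, we have $P_{t+1}\succeq Z^{-1}P_tZ^{-1}$. By \eqref{small}, $\|x\|_{P_t}\le(z_*+1/n)\|Z^{-1}x\|_{P_t}$. Hence $P_{t+1}\succeq(z_*+1/n)^{-2}P_t$. Since $P_t-P_{t+1}$ has rank at most one, $\det P_{t+1}\ge(z_*+1/n)^{-2}\det P_t$. There are fewer than $n$ steps.
\end{proof}

Let $D^{(i)}$ be the diagonal matrix with $i$th entry $\varepsilon$ and all other entries $\delta$. Since $S_t\lesssim I$ and $\|(Z-z_iI)x\|\le C\|D^{(i)}x\|$, condition \eqref{small} holds at every step for $z_*=z_i$ and $D=n^CD^{(i)}$, with $C$ large. Therefore
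\begin{equation}\label{free}
\vol_t(D^{(i)})\gtrsim z_0^{-t},\qquad t\le T .
\end{equation}

For $1\le w\le\ell$ and $\delta\le\rho\le1$, let
\[
D_{w,\rho}=\rho\,\diag\{\xi I_w,I_{m-w}\}.
\]
Complete $c_1,\dots,c_\ell$ to a basis of $\R^m$ by orthonormal eigenvectors of the trailing $q\times q$ block of $S_T$. This basis has determinant $\pm1+o(1)$. By interlacing, the $i$th eigenvalue of that block is at most $s_i^2$. Hadamard's inequality in this basis and \eqref{ci} give
\begin{equation}\label{final}
\vol_T(D_{w,\rho})\lesssim(\rho\xi)^w\rho^{\ell-w}\prod_{i=1}^q(s_i+\rho).
\end{equation}
Since $D_{1,\delta}=D^{(1)}$, we obtain the first lower bound
\begin{equation}\label{first}
z_0^{-T}\lesssim\varepsilon\,\delta^{\ell-1}\prod_{i=1}^q(s_i+\delta).
\end{equation}
An algorithm that resolves the whole cluster to accuracy $\delta$ must therefore pay $\cL$ units.

\subsection{Algorithms that leave part of the cluster unresolved}

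We now show that if the cluster is not resolved to accuracy $\delta$ at the end, then at no step can a combination of wanted singular vectors be approximated much better than its terms. This will verify \eqref{small} for $D_{w,\rho}$ with $w\ge2$. Fix a small $\eta>0$.

\begin{lemma}\label{key}
Let $(w,r)=(2,1)$ or $(w,r)=(\ell,\lfloor m/2\rfloor)$, with $r\le q$. Suppose that $s:=s_r\ge\delta^{1-\eta}$. Let $\delta\le\rho\le s$ and $D=D_{w,\rho}$. Then, for all $t\le T$ and $x\in\R^m$,
\begin{equation}\label{star}
|x|_{S_t}\lesssim\Big(1+\frac{\|S_t\|}\delta\Big)^{1/2}\frac\delta{s\rho}\,\|x\|_{S_t+D^2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\widehat S=\widehat S_t$ and normalize $x$ by $\|x\|_{\widehat S+D^2}=1$. By \eqref{hat}, it suffices to prove $|x|_{\widehat S}\lesssim\delta/(s\rho)$. Split $x=x'+x''$, where $x'$ contains the first $w$ entries. Then $\|x'\|\le1/(\rho\xi)$ and $\|x''\|\le1/\rho$. By \eqref{hat} and \eqref{s1}, every vector of 2-norm $\lesssim1/\rho$ has $|\cdot|_{\widehat S}$-norm $\lesssim\sqrt\delta/\rho\lesssim\delta/(s\rho)$. Also $1\lesssim\delta/(s\rho)$. Hence
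\begin{equation}\label{xprime}
|x''|_{\widehat S}+\|x'\|_{\widehat S}\lesssim\frac\delta{s\rho}.
\end{equation}

Let $\mathcal Y$ be the span of the first $r$ eigenvectors of $S_T$, and take $y\in\mathcal Y$ with $\|y\|=s$. Then $y^TS_T^{-1}y\le1$. Since $S_T\preceq S_t$, relations \eqref{compare} and \eqref{s1} give $y^T\widehat S^{-1}y\lesssim1$. Moreover $|y^Tc_i|\le\|c_i\|_{S_T}$, so \eqref{ci} gives
\begin{equation}\label{yW}
|y_i|\lesssim\varepsilon+\xi s\lesssim\xi s,\qquad i\le\ell .
\end{equation}
Consequently $\|D^{-1}y\|\lesssim s/\rho$, and $|y_ix_i|\lesssim s/\rho$ for all $i$.

Define $\psi(y)\in\R^m$ by
\[
\psi_j(y)=\frac\delta{s^2}\sum_{w<i\le m}k_{ij}y_i^2\quad(j\le w),\qquad\psi_j(y)=0\quad(j>w).
\]
In \eqref{My} we have $|k_{ij}|\le C/\delta$. All the terms there are $\lesssim s^2/(\delta\rho)$, except for the terms $k_{ij}y_i^2x_j$ with $j\le w<i$. Thus
\[
\big\|(\delta/s^2)M_yx-\diag(\psi(y))x'\big\|\lesssim1/\rho,
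\]
and Lemma~\ref{generic} gives
\begin{equation}\label{psi}
\|\diag(\psi(y))x'\|_{\widehat S}\lesssim\frac\delta{s\rho}+\frac{\delta^2}{s^2}|x|_{\widehat S}.
\end{equation}

We claim that each $e_j\in\R^w$ is a linear combination of $\mathbf 1=(1,\dots,1)^T$ and the vectors $\psi(y)$, regarded as elements of $\R^w$, with coefficients of bounded absolute sum. By duality, it suffices to prove that
\begin{equation}\label{span}
\max\Big\{|a^T\mathbf 1|,\ \max_y|a^T\psi(y)|\Big\}\ge c\qquad\text{for all unit vectors }a\in\R^w .
\end{equation}
Suppose that the left-hand side tends to zero along a sequence $\delta\to0$. Pass to a subsequence along which $a$, $\mathcal Y$ and the $\gamma_j$ converge. The limits $\gamma_j$ are distinct by admissibility. By \eqref{yW}, the limit of $\mathcal Y$ is an $r$-dimensional subspace supported on the coordinates $i>\ell$. On it we have
\[
\sum_{w<i\le m}R(\gamma_i)y_i^2=0,\qquad\text{where }R(\gamma)=\sum_{j\le w}\frac{a_j}{\gamma_j-\gamma}.
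\]
Since $a\ne0$ and $a^T\mathbf 1=0$, the numerator of $R$ is a nonzero polynomial of degree at most $w-2$.

If $w=2$, then $R$ has a fixed strict sign on $(\gamma_2,\infty)$. The form is then definite, a contradiction. If $w=\ell$, the form has a null space of dimension $n_0\le\ell-2$. A subspace on which it vanishes has dimension at most
\[
n_0+\frac{q-n_0}2\le\frac{m-2}2<\lfloor m/2\rfloor,
\]
again a contradiction. This proves \eqref{span}.

By the claim, \eqref{xprime} and \eqref{psi}, each $|x_j|\widehat S_{jj}^{1/2}$ is $\lesssim$ the right-hand side of \eqref{psi}. So is their sum $|x|_{\widehat S}$. Since $\delta^2/s^2\le\delta^{2\eta}$, the last term in \eqref{psi} can be absorbed.
\end{proof}

Because $Z=z_0I+O(\delta)$ is diagonal,
\[
\|(Z-z_0I)x\|_{S_t+D^2}\le C\delta\big(|x|_{S_t}+\|Dx\|\big).
\]
Hence, under the hypotheses of Lemma~\ref{key}, condition \eqref{small} holds at step $t$ as soon as
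\begin{equation}\label{crit}
\Big(1+\frac{\|S_t\|}\delta\Big)^{1/2}\frac{\delta^2}{s\rho}\lesssim\delta^\eta .
\end{equation}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound was proved in section~\ref{sec:2}. By \eqref{T}, an estimate $z_0^{-T}\lesssim\delta^a$ implies that the algorithm uses at least $a-o(1)$ units.

\emph{The lower bound in \eqref{bounds}.} If $q=0$ or $s_1<\delta^{1-\eta}$, then \eqref{first} gives $z_0^{-T}\lesssim\delta^{\cL-q\eta}$.

Otherwise apply Lemma~\ref{key} with $(w,r)=(2,1)$ and $\rho=\delta$. Here $s=s_1$ and $D=\diag\{\varepsilon,\varepsilon,\delta,\dots,\delta\}$. By Lemma~\ref{together} and \eqref{s1}, there is a constant $C_0$ with
\[
\|S_t\|\le n^{C_0}(\delta+(S_t)_{11})\quad(t\le T),\qquad\|S_T\|\le2n^{C_0}\delta .
\]
Let $t_1\ge1$ be the first step with $\|S_{t_1}\|\le2n^{C_0}\delta$. Then $(S_{t_1-1})_{11}>\delta$, and \eqref{stein} gives $(S_{t_1})_{11}\ge c\delta$.

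For $t\ge t_1$, the left-hand side of \eqref{crit} is $\lesssim\delta/s\le\delta^\eta$. By Lemma~\ref{rate},
\begin{equation}\label{late}
\vol_T(D)\gtrsim z_0^{-(T-t_1)}\vol_{t_1}(D).
\end{equation}
Put $P=S_{t_1}+D^2$. At step $t_1$, inequality \eqref{star} gives $\sqrt\delta\,|x_1|\lesssim\|x\|_P/s$ for all $x$. This says that $(P^{-1})_{11}\lesssim1/(\delta s^2)$. Since $S_{t_1}+(D^{(2)})^2\preceq P+\delta^2e_1e_1^T$, we get from \eqref{free} and \eqref{s1} that
\begin{equation}\label{early}
z_0^{-t_1}\lesssim\vol_{t_1}(D^{(2)})\le\big(1+\delta^2(P^{-1})_{11}\big)^{1/2}\vol_{t_1}(D)\lesssim\frac{\sqrt\delta}s\vol_{t_1}(D).
\end{equation}
Combine \eqref{late}, \eqref{early} and \eqref{final}, and use $q\ge1$ and \eqref{s1}. This gives
\[
z_0^{-T}\lesssim\frac{\sqrt\delta}s\,\varepsilon^2\delta^{\ell-2}s^q\lesssim\delta^{2p+\ell-2+q/2}.
\]
Since $\eta$ is arbitrary, \eqref{bounds} is proved.

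\emph{Cases} (i) \emph{and} (ii). For $\ell=2$ we have $2p+\ell-2+q/2=\cJ$. If $p\ge1+q/2$, then $\cJ\ge2p+\ell-2+q/2\ge\cL$. In both cases the two sides of \eqref{bounds} agree.

\emph{Case} (iii). Let $r=\lfloor m/2\rfloor$, $s=s_r$ and $q'=q-r+1$. The assumption $m\ge4\ell(2p-1)$ gives
\begin{equation}\label{qprime}
q\ge q'\ge m/2-\ell\ge\ell+4\ell(p-1).
\end{equation}
In particular $r\le q$ and $\cJ\le\cL$.

If $s\le\delta^{3/4-\eta}$, then \eqref{first} and \eqref{s1} give $z_0^{-T}\lesssim\delta^a$, where by \eqref{qprime}
\[
a=p+\ell-1+\frac q2+q'\Big(\frac14-\eta\Big)\ge\cJ-q'\eta .
\]

If $s>\delta^{3/4-\eta}$, put $\rho=\delta^{3/2-\eta}/s$. Then $\rho\le s$, and $\rho\ge\delta$ by \eqref{s1}. Apply Lemma~\ref{key} with $w=\ell$. Since $\|S_t\|\lesssim1$, condition \eqref{crit} holds at every step. Lemma~\ref{rate} and \eqref{final} give
\[
z_0^{-T}\lesssim(\rho\xi)^\ell\,\delta^{(r-1)/2}s^{q'}
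=\delta^{\cJ-\ell\eta}\Big(\frac s{\sqrt\delta}\Big)^{q'-\ell}\lesssim\delta^{\cJ-\ell\eta},
\]
where the last inequality uses \eqref{qprime} and \eqref{s1}. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
The bound $\cL$ for single-vector LBD is itself sharp, so LBD is not optimal when $\cJ<\cL$. Take an admissible $A$ and a Gaussian starting vector $\omega$. Suppose that $\tilde v_1=f(B)\omega$ satisfies \eqref{task}, where $f$ is a scalar polynomial of degree $d\le n$. The proof of \eqref{sample} shows that typically $|f|\lesssim\varepsilon$ on $[-1,1]$. Also $|f(\mu_1)|\gtrsim1$ and $|f(\mu_j)|\lesssim\xi$ for $2\le j\le m$. The divided difference therefore satisfies $|f[\mu_1,\dots,\mu_m]|\gtrsim\delta^{1-m}$. On the other hand, Bernstein's growth estimate on the disc $|x-x_0|\le1/n$ and Cauchy's formula show that it is $\lesssim\varepsilon z_0^d$. Hence $z_0^{-d}\lesssim\delta^{\cL}$.
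\end{remark}

\begin{remark}
Theorem~\ref{main} concerns leading terms in exact arithmetic. When $\log N$ is comparable with $\log(1/\delta)$, the cost of the random start is no longer negligible, and the boundary between the two methods may move. The theorem also ignores storage and orthogonalization costs, so it does not predict running times such as those reported in \cite{HJ}.
\end{remark}

\section{Conclusions}\label{sec:5}

For a fixed number of extreme singular values clustered at a positive target, and under \eqref{dim}, we have found the leading term of the number of products needed to compute two singular triplets. It is the smaller of the costs of single-vector LBD and of a JDSVD-V type method, and the optimal method changes at $\varepsilon=\delta^{m/2}$. For any $\ell\ge2$, we have shown that LBD is optimal if $p\ge1+(m-\ell)/2$ and that the JDSVD-V type method is optimal if $m\ge4\ell(2p-1)$. The lower bounds apply to all adaptive randomized algorithms.

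It remains open whether \eqref{exact} holds for $\ell\ge3$ between these two regimes. Interior targets and the target $\tau=0$ are not covered either: Lemma~\ref{rec} uses that the remaining singular values lie in one interval, and the perturbations in Lemma~\ref{flow} are effective only for $\tau>0$.

\end{document}
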